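# On the limits of inclusion driven learning beyond Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** graphical Markov model inclusion; structural learning; chain graphs; ancestral graphs; local maxima.

## Abstract

A hill-climber that uses a penalized likelihood score and inspects the whole inclusion boundary recovers, from enough data, any Bayesian Network to which the data are faithful. The inclusion boundary is defined for every class of graphical Markov models, and we ask how far this guarantee extends.

Among chain graphs it does not extend to a single further model. A chain graph is a false local maximum, for some positive faithful distribution on suitable finite state spaces, if and only if it is not Markov equivalent to an acyclic digraph. Among maximal ancestral graphs, a false local maximum exists for almost every parameter value of a linear Gaussian model with hidden variables and six observed ones.

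Moreover, escaping may require quadratically many new adjacencies in one step. For infinitely many numbers $n$ of variables, we need more than $n(n-2)/8$ for binary chain graph models, and at least $n(n-3)/18$ for Gaussian maximal ancestral graphs.

## 1 Introduction

A graphical Markov model ($\equiv$ GMM) is the family of distributions that obey the conditional independence ($\equiv$ CI) restrictions of a graph. The models of a class are partially ordered by inclusion. Those immediately above and below a model form its *inclusion boundary*.

Castelo and Kočka (2002) state, for GMMs of any type, the *inclusion boundary condition*: the neighborhood used by a learning algorithm should contain this boundary. For Bayesian Networks, the models of acyclic digraphs ($\equiv$ DAGs), their Theorem 3.4 says that the condition is sufficient. Given faithful data of unbounded length, hill-climbing with a penalized likelihood then finds the true model. See also Chickering (2002) and Chickering and Meek (2002).

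The same approach has been pursued in other classes. Auvray and Wehenkel (2008) treat decomposable models. Peña (2011) extends Meek's conjecture to chain graphs, and Peña et al. (2014) derive a correct algorithm driven by CI tests. Triantafillou and Tsamardinos (2016), Claassen and Bucur (2022) and Hu and Evans (2024) search greedily over ancestral graphs, which allow for hidden variables. The last authors observe that such searches implicitly assume an analogue of Meek's conjecture.

Suboptimal local maxima are known when no graph of the class is a perfect map of the data (Nielsen et al., 2003; Auvray and Wehenkel, 2008). We know of no earlier example in which a perfect map exists and the exact inclusion boundary still fails.

The smallest of our examples is easy to describe. Let $Q$ be a ferromagnetic Ising distribution on the undirected cycle of length four, and put
$$P(x)=Q(x)+t\,x_1x_2x_3x_4,\qquad x\in\{-1,1\}^4,$$
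with $t\neq0$ small. Then $P$ obeys no CI restriction, so it is faithful to the complete graph. However, $P$ and $Q$ agree on every three variables. Adding a chord to the cycle removes a false restriction and gains no likelihood.

We make three contributions.

1. We determine exactly which chain graphs can be false local maxima for faithful categorical data. They are those that are not equivalent to a DAG (Theorem 4.1).
2. For Gaussian maximal ancestral graphs, we give a false local maximum that is present for almost every parameter value of a causal model with hidden variables (Theorem 5.1).
3. In both classes, a correct hill-climber must be able to create $\Omega(n^2)$ adjacencies in one step, even if it may delete and reorient edges freely (Theorems 4.2 and 5.1). Here correct means correct from every starting model. No larger order is possible.

The next two sections fix terminology and compare models for large samples. Sections 4 and 5 treat the two classes.

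## 2 Preliminaries

### 2.1 Graphical Terminology

All graphs have the vertex set $V$, with $|V|=n$, and at most one edge between two vertices. A vertex is *anterior* to $v$ if it equals $v$ or reaches $v$ along undirected edges and forward arcs. We write $an(A)$ for the set of vertices anterior to some member of $A$. When there are no undirected edges, these are the ancestors of $A$.

A *chain graph* has undirected edges and arcs, and the head of an arc is never anterior to its tail. Its *components* are the connected components of its undirected part. They can be ordered so that all arcs point forward. For a component $\tau$ with parent set $pa(\tau)$, the *closure graph* $cl(\tau)$ is the undirected graph on $\tau\cup pa(\tau)$ that joins two vertices when they are adjacent or both lie in $pa(\tau)$. If $A=an(A)$, the *moral graph* $G^m_A$ is the union of the graphs $cl(\tau)$ with $\tau\subseteq A$.

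We use the Lauritzen–Wermuth–Frydenberg interpretation (Frydenberg, 1990; Lauritzen, 1996). A set $S$ *separates* $u$ and $v$ if it meets every path between them in $G^m_A$, where $A=an(\{u,v\}\cup S)$.

An *ancestral graph* here has arcs and bidirected edges. An edge has an arrowhead at one endpoint exactly when that endpoint is not an ancestor of the other. An interior vertex of a path is a *collider* if both its edges on the path have arrowheads at it. A path is *active* given $S$ if its colliders lie in $an(S)$ and its other interior vertices lie outside $S$. An active path between $u$ and $v$ is contained in $an(\{u,v\}\cup S)$. The set $S$ *separates* $u$ and $v$ if there is no such path. A *maximal ancestral graph* ($\equiv$ MAG) is one in which every non-adjacent pair is separated by some set (Richardson and Spirtes, 2002).

In both classes, two sets are separated when all pairs of their members are. Both classes contain the DAGs.

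### 2.2 Graphical Markov Model Inclusion

A distribution is either *categorical*, meaning strictly positive on a finite product space, or *Gaussian*, meaning centered with a nonsingular covariance matrix. The model $\mathbf M(G)$ consists of the distributions in which every separation of $G$ is a CI. A distribution is *faithful* to $G$ if its CIs are exactly these separations.

We write $G\preceq H$ if every separation of $H$ holds in $G$, so that $\mathbf M(G)\subseteq\mathbf M(H)$. This is the case when $G$ is a subgraph of $H$. Equivalent graphs, which have the same separations, count as one model. We write $G\prec H$ if $G\preceq H$ and the two are not equivalent. If in addition no graph of the class lies strictly between them, $H$ is an *upper neighbor* of $G$ and $G$ is a *lower neighbor* of $H$. The upper and lower neighbors of $G$ form its inclusion boundary $\mathcal{IB}(G)$.

Let $\mu,\nu$ be components of a chain graph such that $pa(\nu)$ meets $\mu$ and is a complete set of $cl(\mu)$. Making the arcs from $\mu$ to $\nu$ undirected is a *feasible merging*, and its inverse is a *feasible split*. Both yield equivalent chain graphs. We use the following known facts.

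**Lemma 2.1.** *Let $G,H$ be both chain graphs or both MAGs.*

1. *Adjacent vertices are never separated. Non-adjacent vertices $u,v$ are separated by $an(\{u,v\})\setminus\{u,v\}$ (Lauritzen, 1996; Richardson and Spirtes, 2002).*
2. *For chain graphs with $G\preceq H$, edge additions, feasible splits and feasible mergings transform $G$ into $H$ through chain graphs that are all $\preceq H$ (Peña, 2011).*
3. *If $G\prec H$, then $H$ has all adjacencies of $G$ and at least one more. For chain graphs this follows from 2. For MAGs see Hu and Evans (2024, Section 3.1).*

In particular, if $G\preceq H$ and $H$ has exactly one more adjacency, then $H$ is an upper neighbor of $G$.

### 2.3 Scores and Projections

The data are $N$ independent draws from $P$, with log-likelihood $L_N$. The penalized score is
$$\mathrm{PL}(G)=\frac1N\Big(\sup_{R\in\mathbf M(G)}L_N(R)-\lambda_N\,k(G)\Big).$$
Here $\lambda_N\to\infty$ and $\lambda_N/N\to0$, and the complexity $k$ depends only on the model and satisfies $k(G)<k(H)$ when $G\prec H$. The BIC is the usual example. All results concern these scores. We say that $G$ *beats* $H$ if $\mathrm{PL}(G)>\mathrm{PL}(H)$ with probability tending to one as $N\to\infty$.

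Let $\mathrm{KL}(P,G)$ be the infimum of the Kullback–Leibler divergence $\mathrm{KL}(P\|R)$ over $R\in\mathbf M(G)$. A minimizer is a *projection* of $P$ on $G$.

The categorical model of a chain graph consists of the products of kernels $R_{\sigma|pa(\sigma)}$, one for each component $\sigma$, each factorizing over the complete sets of $cl(\sigma)$ (Frydenberg, 1990). Each kernel ranges over a conditional exponential family, so the projection exists and is unique. By the likelihood equations, $Q\in\mathbf M(G)$ is the projection of $P$ if and only if
$$P_K=\big(P_{pa(\sigma)}\,Q_{\sigma|pa(\sigma)}\big)_K\quad\text{for every component }\sigma\text{ and complete set }K\text{ of }cl(\sigma).\tag{1}$$
Subscripts denote marginals. For an undirected graph, (1) says that $P_K=Q_K$ for every complete set $K$.

For a DAG, with either type of data, the projection is $Q=\prod_vP_{v|pa(v)}$. Every $R$ in the model satisfies
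$$\mathrm{KL}(P\|R)=\mathrm{KL}(P\|Q)+\sum_v E_P\,\mathrm{KL}\big(P_{v|pa(v)}\,\|\,R_{v|pa(v)}\big).\tag{2}$$

### 2.4 Concepts of Neighborhood

The *boundary hill-climber* moves from $G$ to the best scoring member of $\mathcal{IB}(G)$ for as long as this raises the score.

**Definition 2.1.** *Trap.* A graph $G$ is a *trap* for $P$, within a given class, if $P$ is faithful to a graph of the class that is not equivalent to $G$, and $G$ beats every member of $\mathcal{IB}(G)$.

To discuss larger neighborhoods we count the *new adjacencies* of a graph $H$, that is, those absent from the current graph $G$. Deletions and changes of orientation are not counted.

## 3 Comparing Models for Large Samples

**Lemma 3.1.**

1. *$\mathrm{KL}(P,G)$ is continuous in $P$, and it is positive when $P\notin\mathbf M(G)$.*
2. *If $\mathrm{KL}(P,G)<\mathrm{KL}(P,H)$, then $G$ beats $H$.*
3. *Let $Q$ be the projection of $P$ on a graph $J$, which is a chain graph in the categorical case and a DAG in the Gaussian case. If $Q\in\mathbf M(G)$, $G\prec H$ and $\mathbf M(H)\subseteq\mathbf M(J)$, then $G$ beats $H$.*

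*Proof.* Identify $P$ with its probability vector or its covariance matrix. The function $\inf_{R\in\mathbf M(G)}E_P[-\log R]$ is a finite-valued infimum of affine functions on an open convex set. It is therefore concave and continuous, and it differs from $\mathrm{KL}(P,G)$ by the entropy of $P$. If $\mathrm{KL}(P\|R_i)\to0$ then $R_i\to P$, and CIs pass to the limit. This proves Statement 1.

The same function, evaluated at the empirical frequencies or second moments $\hat P$, equals $-N^{-1}\sup_{\mathbf M(G)}L_N$. Statement 2 follows from the law of large numbers.

For Statement 3, write $N^{-1}(\sup_{\mathbf M(J)}L_N-L_N(Q))=\psi(\hat P)$. In minimal natural parameters for the kernels of $J$, the expected log-likelihood is concave with a nonsingular Hessian. Hence $\psi$ is smooth near $P$. It is nonnegative and vanishes at $P$, so $\psi(\hat P)=O(\|\hat P-P\|^2)=O_p(1/N)$. Therefore
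$$\sup_{\mathbf M(H)}L_N-\sup_{\mathbf M(G)}L_N\le N\psi(\hat P)=O_p(1),$$
whereas $\lambda_N(k(H)-k(G))\to\infty$. □

The next lemma steers the hill-climber along a chosen inclusion path.

**Lemma 3.2.** *Let $G_0$ be the empty graph, and let $G_j$ be an upper neighbor of $G_{j-1}$ for $1\le j\le\ell$. Let each $\Phi_j$ be a nonempty set of distributions faithful to $G_j$, with $\Phi_{j-1}$ contained in the closure of $\Phi_j$. Then there is an open set $O$ of distributions that meets $\Phi_\ell$, such that for every $P\in O$:*

1. *$G_\ell$ beats every $H$ with $G_\ell\not\preceq H$;*
2. *with probability tending to one, the first $\ell$ moves of the boundary hill-climber from $G_0$ are $G_1,\dots,G_\ell$.*

*Proof.* Let $O_j$ be the set of $P$ with $\mathrm{KL}(P,G_j)<\mathrm{KL}(P,H)$ whenever $G_j\not\preceq H$. By Lemma 3.1 it is open and contains $\Phi_j$. If the open set $O_0\cap\dots\cap O_{j-1}$ meets $\Phi_{j-1}$, then it meets $\Phi_j$. By induction, $O=O_0\cap\dots\cap O_\ell$ meets $\Phi_\ell$.

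Statement 1 holds because $O\subseteq O_\ell$. For Statement 2, neither $G_{j-1}$ nor any member of $\mathcal{IB}(G_{j-1})$ other than $G_j$ is $\succeq G_j$. Hence $G_j$ beats all of them. □

Bayesian Networks remain safe inside the larger classes. The argument is that of Chickering and Meek (2002).

**Lemma 3.3.** *Within the chain graphs or the MAGs, let $P$ be faithful to $G^*$. Every DAG $G$ not equivalent to $G^*$ is beaten by a member of $\mathcal{IB}(G)$.*

*Proof.* If $G^*\prec G$, take a lower neighbor $H$ of $G$ with $G^*\preceq H$. It beats $G$ by Lemma 3.1(3), with $J$ complete and $Q=P$.

Otherwise $P\notin\mathbf M(G)$. In a topological order of $G$, some vertex $v$ then depends on its non-parent predecessors given $pa(v)$. By faithfulness it depends on a single such predecessor $w$ given $pa(v)$. Adding $w\to v$ gives an upper neighbor, and lowers the divergence by the positive conditional mutual information of $v$ and $w$ given $pa(v)$. □

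## 4 Chain Graphs

### 4.1 Which Models Are Traps

A chain graph is equivalent to a DAG if and only if all its closure graphs are chordal (Andersson et al., 1997). Until Theorem 4.1, fix a chain graph $G$ and a component $\tau$ such that $cl(\tau)$ has a chordless cycle of length at least four.

An undirected graph is *prime* if no complete set, including the empty set, disconnects it (Leimer, 1993). The chordless cycle is prime. Let $U$ be a maximal set that contains the cycle and induces a prime subgraph $\Gamma$ of $cl(\tau)$.

Let $G^*$ be obtained from $G$ by adding the missing edges of $\Gamma$, as undirected edges within $\tau$ and as arcs from $pa(\tau)$ into $\tau$. Then $G\prec G^*$. The two graphs have the same components, the same parent sets of components, and the same anterior sets.

**Lemma 4.1.** *Every upper neighbor of $G$ is equivalent to a chain graph $G'$ with a component $\tau'$ such that $U\subseteq\tau'\cup pa(\tau')$ and, for all $s,s'$ non-adjacent in $\Gamma$:*

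1. *at least one of $s,s'$ lies in $\tau'$;*
2. *every complete set of $cl(\tau')$ containing $s$ and $s'$ is a complete set of $\Gamma+ss'$.*

*Proof.* Call a closure graph a *host* if it induces $\Gamma$ on $U$ and every common neighbor of two non-adjacent vertices of $U$ lies in $U$.

The graph $cl(\tau)$ is a host. Indeed, suppose that $w\notin U$ is adjacent to non-adjacent $s,s'\in U$. Removing a complete set from $U\cup\{w\}$ leaves the rest of $U$ connected and leaves one of $s,s'$ in place. So $U\cup\{w\}$ induces a prime graph, contrary to maximality.

In a feasible merging of $\mu$ and $\nu$, the graph $cl(\mu\cup\nu)$ is the union of $cl(\mu)$ and $cl(\nu)$. These overlap in $pa(\nu)$, which is complete in both. All other closure graphs are unchanged. If one of the two parts is a host, then so is the union, because a vertex outside that part has only mutually adjacent neighbors in it. Conversely, if the union is a host, then $U$ lies within one part since $\Gamma$ is prime, and that part is a host. Thus feasible splits and mergings preserve the existence of a host.

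Now apply Lemma 2.1(2) to an upper neighbor $H$, and stop after the first addition. This gives $G'=G_1+e$, where $G_1$ is equivalent to $G$ and has a host $cl(\tau_1)$. Since $G\prec G'\preceq H$, the graph $G'$ is equivalent to $H$. Let $\tau'$ be its component containing $\tau_1$. Then $U\subseteq\tau'\cup pa(\tau')$.

Statement 1 holds because $pa(\tau_1)$ is complete in the host. It follows that $s,s'$ are adjacent in $cl(\tau')$ only if $e$ joins them. In that case $e$ is an undirected edge within $\tau_1$ or an arc from $pa(\tau_1)$ into $\tau_1$. So $cl(\tau')$ is the host plus the edge $ss'$, and Statement 2 follows from the definition of a host. □

Call a distribution $Q\in\mathbf M(G)$ on $\{-1,1\}^V$ *generic for $G$* if $\mathrm{Cov}_Q(x_u,x_v\mid x_S)\ne0$ at every value of $x_S$ whenever $S$ does not separate $u$ and $v$. Such a distribution is faithful to $G$.

Generic distributions are dense in the binary model of any chain graph. Indeed, that model has a faithful member (Peña, 2009) and is invariant under changing the sign of a variable. Hence each of the finitely many covariances is a nonzero analytic function of the natural parameters.

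We now break one restriction of $G$ in a way that no upper neighbor can exploit.

**Lemma 4.2.** *Let $S$ separate $u$ and $v$ in $G$ but not in $G^*$. There are $s,s'\in S\cap U$ such that the following holds for every $Q$ generic for $G$. Let $\tilde Q$ extend $Q$ by independent uniform signs $y_s,y_{s'}$, regarded as further coordinates of the variables at $s$ and $s'$. Then there is a function $g(x_U)$ such that, for all sufficiently small $t\ne0$, the distribution*
$$P_t=\tilde Q\cdot\big(1+t\,y_sy_{s'}\,g(x_U)\big)$$
*has these properties:*

1. *it belongs to $\mathbf M(G^*)$;*
2. *it violates $u\perp\!\!\!\perp v\mid S$;*
3. *its projection on every upper neighbor of $G$ is $\tilde Q$.*

*Proof.* Put $A=an(\{u,v\}\cup S)$. Let $C_u\neq C_v$ be the connected components of $u$ and $v$ in $G^m_A-S$. The separation fails in $G^*$, so $\tau\subseteq A$ and there are vertices $a\in C_u\cap U$ and $b\in C_v\cap U$.

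The set $S\cap U$ disconnects $a$ from $b$ in the prime graph $\Gamma$. It therefore contains two vertices $s,s'$ that are non-adjacent in $\Gamma$. In $L^2(Q)$, consider the span of all functions of $x_K$, with $K$ ranging over the complete sets of $\Gamma+ss'$. Let $g$ be the residual of $x_ax_b$ after orthogonal projection on this span:
$$g=x_ax_b-\sum_Kh_K(x_K).$$

*Statement 1.* One of $s,s'$ lies in $\tau$, and summing over its sign shows that the kernel of $\tau$ remains normalized when multiplied by $1+ty_sy_{s'}g$. This factor is positive for small $t$. It depends only on $U$, which is complete in the closure graph of $\tau$ in $G^*$.

*Statement 2.* Fix $x_S$ and $y_s=y_{s'}=1$. The conditional law of $x_{A\setminus S}$ under $P_t$ is proportional to $Q(x_{A\setminus S}\mid x_S)(1+tg)$. Under $Q(\cdot\mid x_S)$, the connected components of $G^m_A-S$ are independent. Let $\bar x_u,\bar x_v$ be the variables centered under this law. The derivative at $t=0$ of the conditional covariance of $x_u$ and $x_v$ is $E_Q[\bar x_u\bar x_vg\mid x_S]$.

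Each $K\setminus S$ is complete in $\Gamma$, so it misses $C_u$ or $C_v$. The terms $h_K$ therefore contribute zero, and the derivative equals
$$\mathrm{Cov}_Q(x_u,x_a\mid x_S)\;\mathrm{Cov}_Q(x_v,x_b\mid x_S).\tag{3}$$

We check that the first factor is nonzero; the second is symmetric. This is clear if $u=a$. Otherwise put $A'=an(\{u\}\cup S)$. A vertex of $A\setminus A'$ is anterior to $v$ along a path that avoids $S$, so it lies in $C_v$. Hence $C_u\subseteq A'$, and no component of $G$ within $A\setminus A'$ has a parent in $C_u$. Thus $C_u$ is connected in $G^m_{A'}-S$, and $S$ does not separate $u$ from $a$. By genericity, (3) is nonzero.

*Statement 3.* Take $G'$ and $\tau'$ from Lemma 4.1, and name the two vertices so that $s\in\tau'$. Order the components of $G'$ so that arcs point forward. Let $\sigma$ be a component, $K$ a complete set of $cl(\sigma)$, and $h$ a function of the variables at $K$. Put $\phi=h-E_{\tilde Q}[h\mid pa(\sigma)]$. Condition (1) asks that $E_{P_t}\phi=0$, that is,
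$$E_{\tilde Q}[\,y_sy_{s'}\,g\,\phi\,]=0.\tag{4}$$

If $K$ misses $s$ or $s'$, then $\phi$ does not involve the corresponding sign, and (4) holds. So let $s,s'\in K$. Then $\sigma$ equals $\tau'$ or comes after it.

If $\sigma$ comes after $\tau'$, then $y_sy_{s'}g$ is a function of the earlier components. Given these, $\phi$ has mean zero because $\tilde Q\in\mathbf M(G')$. So (4) holds.

If $\sigma=\tau'$, then $E_{\tilde Q}[h\mid pa(\sigma)]$ does not involve $y_s$ and contributes zero. Averaging $y_sy_{s'}h$ over the two signs leaves a function of $x_K$. By Lemma 4.1, $K$ is complete in $\Gamma+ss'$, so this function is orthogonal to $g$. Again (4) holds. □

To break all the required restrictions at once we use direct products, a device of Geiger and Pearl (1993).

**Theorem 4.1.** *For a chain graph $G$, the following are equivalent within the class of chain graphs.*

1. *$G$ is not equivalent to a DAG.*
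2. *$G$ is a trap for some categorical distribution, on some finite state spaces.*
3. *$G$ is a trap for some such distribution under which, with probability tending to one, the boundary hill-climber started at the empty graph returns $G$.*

*If $G$ is undirected and not chordal, then 2 and 3 also hold within the class of undirected graphs.*

*Proof.* Clearly 3 implies 2, and 2 implies 1 by Lemma 3.3. Assume 1, and construct $G^*$ as above.

List the triples $(u,v,S)$ that are separations of $G$ but not of $G^*$. For $Q$ generic for $G$, Lemma 4.2 gives distributions $\tilde Q^{(i)}$ and $P^{(i)}_t$ for the $i$th triple. Form the independent products
$$Q^\times=Q\otimes\bigotimes_i\tilde Q^{(i)},\qquad P=Q\otimes\bigotimes_iP^{(i)}_t,$$
where the variable at a vertex is the tuple of all its coordinates.

A CI holds in a product exactly when it holds in every factor. All factors of $P$ lie in $\mathbf M(G^*)$. A triple that is not a separation of $G^*$ is violated by $Q$ or by one of the $P_t^{(i)}$. So $P$ is faithful to $G^*$ for small $t\neq0$.

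Condition (1) is preserved by products. Hence $Q^\times\in\mathbf M(G)$ is the projection of $P$ on every upper neighbor of $G$, and $G$ beats all upper neighbors by Lemma 3.1(3).

It remains to choose $Q$. Add the edges of $G$ one at a time to obtain $G_0,\dots,G_\ell=G$. The map $Q\mapsto Q^\times$ only takes independent copies of $Q$ and attaches uniform signs at fixed vertices, so it is defined and continuous on all binary distributions. Let $\Phi_j$ be the image of the distributions generic for $G_j$. By density, these sets satisfy the hypotheses of Lemma 3.2.

Choose $Q$ generic for $G$ with $Q^\times\in O$, and then $t\ne0$ small enough that $P\in O$. Now $G$ also beats its lower neighbors, and the hill-climber reaches $G$ and stops there.

If $G$ is undirected, then so are $G^*$ and all $G_j$. The boundary of an undirected graph within its own class consists of single edge changes, and so is part of its boundary among chain graphs. This proves the last assertion. □

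### 4.2 Larger Neighborhoods

The state spaces in Theorem 4.1 may be large. The next result uses binary variables only.

**Theorem 4.2.** *Let $n=2m\ge4$ and let $G$ be the undirected complete bipartite graph $K_{m,m}$. There is a positive binary distribution, faithful to the complete graph, under which $G$ beats every non-equivalent chain graph with at most $\binom m2=n(n-2)/8$ new adjacencies. With probability tending to one, the boundary hill-climber started at the empty graph returns $G$.*

*Proof.* Let $V_1,V_2$ be the two sides. A set $S$ separates $u$ and $u'$ in $G$ exactly when they lie on one side and $S$ contains the other. Let $\mathcal Y$ be the family of sets consisting of one side and two vertices of the other.

Add the edges of $G$ one at a time, and apply Lemma 3.2 to the generic distributions of the resulting graphs. Choose $Q\in O$ faithful to $G$ and put
$$P(x)=Q(x)+\sum_{Y\in\mathcal Y}t_Y\prod_{v\in Y}x_v .$$
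For small $t=(t_Y)$, this is a positive distribution in $O$ that retains every dependence of $Q$.

Consider a separation of $u,u'\in V_1$ by $S\supseteq V_2$, and fix $x_S$. The corresponding CI requires the $2\times2$ table $P(x_u,x_{u'},x_S)$ to have determinant zero. This determinant is a polynomial in $t$. Its derivative at $0$ with respect to $t_{V_2\cup\{u,u'\}}$ is $\pm2^{n-|S|-2}Q(x_S)\ne0$. The other side is symmetric. We may therefore choose a small $t$ for which $P$ has no CI.

By Lemma 3.2, it remains to treat a chain graph $H\succ G$ with at most $\binom m2$ new adjacencies. We claim that its moral graph $J=H^m_V$ is its skeleton.

Otherwise two non-adjacent vertices, say $u,u'\in V_1$, are parents of one component $\sigma$ of $H$. Then $\sigma$ is disjoint from $an(\{u,u'\})$. By Lemma 2.1(1) the latter set contains $V_2$, so $\sigma\subseteq V_1$. Thus $H$ has a new adjacency within $V_1$, and so it has non-adjacent vertices $v,v'\in V_2$. Lemma 2.1(1) now gives
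$$V_1\subseteq an(\{v,v'\})\subseteq an(\{u,u'\}),$$
a contradiction.

Every $Y\in\mathcal Y$ contains $\binom m2+1$ non-adjacent pairs of $G$. So no complete set of $J$ contains a member of $\mathcal Y$, and $P$ and $Q$ agree on all complete sets of $J$. Hence $Q$ is the projection of $P$ on $J$. Since $\mathbf M(H)\subseteq\mathbf M(J)$, Lemma 3.1(3) shows that $G$ beats $H$. This covers all upper neighbors, which have one new adjacency by Lemma 2.1(2). □

For undirected current graphs, the bound is asymptotically sharp in terms of the degree. Its constant $1/8$ is also sharp for distributions without CIs.

**Theorem 4.3.** *Let $G,G^*$ be undirected graphs with $G^*\not\preceq G$, and let $P$ be categorical and faithful to $G^*$. If $G$ has maximum degree $\Delta$, then it is beaten by an undirected graph with at most $\binom{\Delta+1}2+1$ new adjacencies. If $G^*$ is complete, at most $(n-1)^2/8+n-1$ new adjacencies suffice.*

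*Proof.* Let $ab$ be an edge of $G^*$ missing from $G$, and let $S$ be the set of neighbors of $a$ in $G$. The projection $Q$ of $P$ on $G$ satisfies $a\perp\!\!\!\perp b\mid S$, and $P$ does not. So their marginals on $S\cup\{a,b\}$ differ. By (1), completing this set strictly lowers the divergence. It takes at most $\binom{|S|+1}2+1$ edges.

If $G^*$ is complete, then $a$ may be any vertex that has a non-neighbor. Let these vertices induce a graph with $w$ vertices and degrees $\delta_a$. This graph contains every non-adjacent pair. By the count of Goodman (1959), its number of triples with exactly two edges is at most
$$\tfrac12\sum_a\delta_a(w-1-\delta_a)\le w(w-1)^2/8 .$$
So some $a$ has at most $(n-1)^2/8$ non-adjacent pairs among its neighbors. The vertex $b$ contributes at most $n-1$ more. □

## 5 Maximal Ancestral Graphs

The distributions of Section 4 are tuned to satisfy exact equalities. With hidden variables, equalities other than CIs can hold for all parameter values (Verma and Pearl, 1990). We use this to obtain a trap without tuning.

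Let $m\ge1$ and $V=\{a,b\}\cup C\cup D\cup F$, with $|C|=m+1$ and $|D|=|F|=m$. Thus $n=3m+3$. Put $W=\{a,b\}\cup F$. Let $G$ have the edges
$$a\leftrightarrow c,\quad b\to c,\quad f\to c,\quad f\to b,\quad a\to d,\quad b\leftrightarrow d,\quad d\leftrightarrow d'$$
for all $c\in C$, $f\in F$ and $d,d'\in D$ with $d\ne d'$.

No two vertices are joined by both a directed path and a bidirected path. This makes $G$ and all its subgraphs MAGs. Indeed, a non-maximal ancestral graph has a path between non-adjacent $x,y$ whose interior vertices are colliders in $an(\{x,y\})$ (Richardson and Spirtes, 2002, Theorem 4.2). The first interior vertex is not an ancestor of $x$, so it is an ancestor of $y$. Likewise the last is an ancestor of $x$, which forces the last edge to be bidirected. The first interior vertex is then joined to $y$ in both ways.

The data come from the following DAG $\Lambda$. Add the arc $a\to b$ to $G$, and replace each bidirected edge by a hidden common parent. Let $\theta$ collect the coefficients and error variances of a linear Gaussian model on $\Lambda$, and let $P_\theta$ be its marginal on $V$.

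For almost every $\theta$, the full distribution is faithful to $\Lambda$ (Spirtes et al., 1993, Theorem 3.2). Then $P_\theta$ is faithful to a MAG (Richardson and Spirtes, 2002, Theorem 4.18). That MAG has $a$ and $b$ adjacent, so it is not equivalent to $G$.

Let $J$ be the complete DAG in the order $F,a,b,C,D$, with the arc $a\to b$ removed. Its model is defined by the single restriction $a\perp\!\!\!\perp b\mid F$.

**Lemma 5.1.** *The projection $Q_\theta$ of $P_\theta$ on $J$ lies in $\mathbf M(G)$ for every $\theta$. It is faithful to $G$ for almost every $\theta$.*

*Proof.* Absorbing the hidden variables into the errors, we have
$$x_b=\rho x_a+\alpha^{\top}x_F+\varepsilon_b,\qquad x_c=\beta_cx_b+\varphi_c^{\top}x_F+\varepsilon_c,\qquad x_d=\delta_dx_a+\varepsilon_d .$$
The blocks $(x_a,\varepsilon_C)$ and $(\varepsilon_b,\varepsilon_D)$ and the variables $x_f$ are mutually independent. The $\varepsilon_c$ are independent of one another.

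Write $\varepsilon_c=\kappa_cx_a+\zeta_c$ and $\varepsilon_d=\gamma_d\varepsilon_b+\zeta_d$ by linear regression. The vector $\zeta$ is independent of $x_W$. The law of $x_{C\cup D}$ given $x_W$ is therefore described by
$$x_c=\beta_cx_b+\varphi_c^{\top}x_F+\kappa_cx_a+\zeta_c,\qquad x_d=(\delta_d-\gamma_d\rho)x_a+\gamma_d(x_b-\alpha^{\top}x_F)+\zeta_d .$$

The projection keeps these equations and the law of $(x_a,x_F)$. It replaces the equation for $x_b$ by $x_b=\alpha^{\top}x_F+\eta$, where $\eta$ is independent of $(x_a,x_F,\zeta)$ and has the variance of $\rho x_a+\varepsilon_b$.

Thus $Q_\theta$ is a linear system on the arcs of $G$. Its errors form the independent blocks $(x_a,\varepsilon_C)$, $(\eta,(\gamma_d\eta+\zeta_d)_{d\in D})$ and the $x_f$. The first block is unchanged, so errors are correlated only along bidirected edges of $G$. Every such system is Markov over $G$ (Richardson and Spirtes, 2002, Section 8).

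The covariance matrix of $Q_\theta$ is rational in $\theta$. At $\rho=0$ we have $Q_\theta=P_\theta$, which is faithful to $G$ for almost all values of the other parameters. So each CI that is not a separation of $G$ holds in $Q_\theta$ only on the zero set of a nonzero rational function. □

No model that retains $a\perp\!\!\!\perp b\mid F$ can therefore fit $P_\theta$ better than $G$ does. We now show that this restriction is hard to remove. The following conditions on separating sets in $G$ are read from the indicated paths.

| | Pair | Every separating set | Paths |
|---|---|---|---|
| (S1) | $c,c'$ | contains $\{b\}\cup F$, avoids $\{a\}\cup D$ | $c\leftarrow b\to c'$; $c\leftarrow f\to c'$; $c\leftrightarrow a\leftrightarrow c'$ |
| (S2) | $c,d$ | contains $W$ | $c\leftrightarrow a\to d$; $c\leftarrow b\leftrightarrow d$; $c\leftarrow f\to b\leftrightarrow d$ |
| (S3) | $f,d$ | avoids $\{b\}\cup C$ | $f\to b\leftrightarrow d$ |
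| (S4) | $a,b$ | avoids $C\cup D$ | $a\leftrightarrow c\leftarrow b$; $a\to d\leftrightarrow b$ |
| (S5) | $a,f$ | avoids $C$ | $a\leftrightarrow c\leftarrow f$ |

If $H\succeq G$ and $x,y$ are non-adjacent in $H$, then by Lemma 2.1(1) these conditions apply to $an(\{x,y\})\setminus\{x,y\}$, computed in $H$.

**Lemma 5.2.** *Let $H\succeq G$ be a MAG. Suppose that there are distinct $c,c'\in C$, $d\in D$ and $f\in F$ such that the pairs $cc'$, $cd$ and $df$ are non-adjacent in $H$. Then $F$ separates $a$ and $b$ in $H$.*

*Proof.* Ancestors are taken in $H$. The three non-adjacencies give:

* (i) no vertex of $\{a\}\cup D$ is an ancestor of a vertex of $\{c,b\}\cup F$, by (S1);
* (ii) $c$ and $d$ are separated in $H$ by a set containing $W$, and $a\in an(d)$, by (S2) and (i);
* (iii) $b\notin an(d)$, by (S3), and hence $b\notin an(a)$.

We claim that there is no path $a=w_0,w_1,\dots,w_r=b$, with $r\ge1$, whose interior vertices are all colliders in $F$. Suppose there is one. By (i), its first edge and the edge between $c$ and $a$ have arrowheads at $a$.

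If its last edge has an arrowhead at $b$, consider the path $c,w_0,\dots,w_r,d$. By (iii), the edge between $b$ and $d$ also has an arrowhead at $b$. So all interior vertices are colliders in $W$, contradicting (ii).

Otherwise the last edge is $b\to w_{r-1}$, and $w_{r-1}\in F$ by (iii). Since $b\in an(w_{r-1})$, condition (S3) forces $w_{r-1}$ and $d$ to be adjacent. Their edge has an arrowhead at $w_{r-1}$, again by (iii). Now the path $c,w_0,\dots,w_{r-1},d$ contradicts (ii). This proves the claim.

In particular $a$ and $b$ are non-adjacent, so $an(\{a,b\})\subseteq W$ by (S4). Let $f'\in F\setminus an(\{a,b\})$. It is not adjacent to $a$, since otherwise $a,f',b$ would be a path excluded by the claim. By (S5) and (i), $an(f')$ avoids $C$ and $D$. Hence $an(W)=W$.

A path between $a$ and $b$ that is active given $F$ must therefore lie in $W$. Its interior vertices belong to $F$ and so are colliders. By the claim, there is no such path. □

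**Lemma 5.3.** *Let $H\succ G$ be a MAG. Then $F$ separates $a$ and $b$ in $H$ in each of these cases:*

1. *$H$ has fewer than $\binom{m+1}2$ new adjacencies;*
2. *$m=1$ and $H$ is an upper neighbor of $G$.*

*Proof.* We may assume that the hypothesis of Lemma 5.2 fails.

*Case 1.* In $H$, let $p$ vertices of $C$ have a non-neighbor in $C$, and let $q$ vertices of $D$ have a non-neighbor in $F$. All $pq$ pairs formed from these two groups are adjacent. The number of new adjacencies is therefore at least
$$\binom{m+1}2-\binom p2+(m-q)m+pq .$$
Since $p\le m+1$, we have $(m-q)m+pq\ge m\min(m,p)\ge\binom p2$. This contradicts the assumption of the case.

*Case 2.* Write $C=\{c,c'\}$, $D=\{d\}$ and $F=\{f\}$. The separating sets in $G$ are as follows.

| Pair | Separating sets |
|---|---|
| $a,b$ | $\emptyset$, $\{f\}$ |
| $a,f$ | $\emptyset$, $\{b\}$, $\{d\}$ |
| $d,f$ | $\emptyset$, $\{a\}$ |
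| $c,c'$ | $\{b,f\}$ |
| $c,d$ | $W$, $W\cup\{c'\}$ |
| $c',d$ | $W$, $W\cup\{c\}$ |

Consider three ancestral supergraphs of $G$:

* $G^{(1)}$ adds $c\leftrightarrow c'$, and loses only the separation of $cc'$.
* $G^{(2)}$ adds $c\leftrightarrow d$ and $c'\leftrightarrow d$, and loses only the separations of $cd$ and $c'd$.
* $G^{(3)}$ adds $f\to d$, and loses only the separations of $df$ and that of $af$ by $\{d\}$.

To verify this, note that $c,c',d$ remain childless. A separation thus survives whenever the vertices it mentions omit an arrowhead endpoint of each new edge. The only ones left to check are those of $cd$ and $c'd$ in $G^{(1)}$ and $G^{(3)}$. There every path from $C$ to $d$ has a non-collider in $W$ among its last two interior vertices. So the three graphs are MAGs, and $\{f\}$ separates $a$ and $b$ in each.

If $cc'$ is adjacent in $H$, then $G^{(1)}\preceq H$. If both $cd$ and $c'd$ are adjacent, then $G^{(2)}\preceq H$. Otherwise we may suppose that $cc'$ and $cd$ are non-adjacent, so that $df$ is adjacent. Facts (i) and (ii) in the proof of Lemma 5.2 use only these two non-adjacencies. They make $d$ a collider on the path $a,d,f$. Hence $\{d\}$ does not separate $a$ and $f$ in $H$, and $G^{(3)}\preceq H$.

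As $H$ is an upper neighbor of $G$, it is equivalent to one of the three graphs. □

**Theorem 5.1.** *Consider the class of MAGs on $n=3m+3$ vertices, with Gaussian data drawn from $P_\theta$.*

1. *For $n=6$, the graph $G$ is a trap for almost every $\theta$.*
2. *For every $m\ge1$ there is a nonempty open set of $\theta$ on which $G$ beats every non-equivalent MAG with fewer than $\binom{m+1}2=n(n-3)/18$ new adjacencies. For almost every $\theta$ in this set, $P_\theta$ is faithful to a MAG and lies outside $\mathbf M(G)$.*
3. *For $n=6$ and $\theta$ in that open set, the boundary hill-climber started at the empty graph returns $G$ with probability tending to one.*

*Proof.* Every $H$ covered by Lemma 5.3 has $\mathbf M(H)\subseteq\mathbf M(J)$. By Lemmas 5.1 and 3.1(3), $G$ beats it for every $\theta$.

For Statement 1 it remains to treat a lower neighbor $H$. Take $\theta$ such that $Q_\theta$ is faithful to $G$. Then $Q_\theta$ is not a limit of members of $\mathbf M(H)\subseteq\mathbf M(J)$. By (2), any sequence in $\mathbf M(J)$ whose divergence tends to $\mathrm{KL}(P_\theta\|Q_\theta)$ converges to $Q_\theta$. Hence $\mathrm{KL}(P_\theta,H)>\mathrm{KL}(P_\theta,G)$, and $G$ beats $H$.

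For Statements 2 and 3, add the edges of $G$ one at a time to obtain MAGs $G_0,\dots,G_\ell=G$. Consider the parameters in which $\rho$ and all coefficients belonging to edges outside $G_j$ are zero. Almost all of them give a distribution faithful to $G_j$. Let $\Phi_j$ be the set of these faithful distributions.

Lemma 3.2 applies, and $\{\theta:P_\theta\in O\}$ is open and nonempty. On this set, $G$ beats every $H$ with $G\not\preceq H$, and the hill-climber reaches $G$. The remaining competitors were treated in the first paragraph. Finally, for almost every $\theta$ the variables $a$ and $b$ are dependent given $F$, so $P_\theta\notin\mathbf M(G)$. □

## 6 Conclusion

For penalized likelihood scores, the sufficiency of the inclusion boundary condition does not follow from the inclusion order and faithfulness alone. Among categorical chain graph models, the Bayesian Networks are exactly those that can never be traps. Meek's conjecture holds for chain graphs, so proving it for a new class does not by itself make score-based hill-climbing correct.

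The obstacle is the size of the moves. If the complete graph is added to every inclusion boundary, correctness is restored. The complete graph beats each model that excludes the true distribution, and the first case of Lemma 3.3 then leads down to the faithful model. Our lower bounds show that moves of this order of magnitude are necessary in the worst case.

The results do not cover algorithms driven by CI tests, scores that are not penalized likelihoods, or searches through non-maximal ancestral graphs. The categorical examples are faithful but specially chosen. In Theorem 5.1, "almost every" refers to the parameters of the hidden variable model, and not to all members of the true MAG model. Two problems remain open:

* Characterize the MAGs that can be traps.
* Decide whether a trap can persist on an open subset of the true MAG model.
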